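\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Unsplittable capacitated network design in directed graphs\\ with a fixed number of commodities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unsplittable capacitated network design problem on directed graphs with $n$ nodes, no existing capacity, and a fixed number of commodities and facility types.
If the commodities have equal demands and equal routing costs, we solve the problem in polynomial time for arbitrary nonnegative, arc-dependent facility prices.
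This extends the theorem of Feldman and Ruhl from uncapacitated networks to modular capacities.
If the demands differ, we show that the problem is NP-hard already for three commodities, one facility type, and no routing costs.
Nevertheless, when all costs are proportional to the arc lengths, a $(1+\varepsilon)$-approximate solution can be found in time $n^{O(\log(1/\varepsilon))}$.
If the lengths are also polynomially bounded positive integers, an optimal solution can be found in time $n^{O(\log n)}$.
For three commodities, neither logarithm can be replaced by a smaller power of itself, unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$.
Finally, for one facility type, we derive corresponding results for separation over the convex hull of the feasible capacity vectors of the whole network.
\end{abstract}

\section{Introduction}

In telecommunication and freight networks, capacity is bought in whole modules, such as cables or trucks, and a demand often has to stay on one path. The unsplittable capacitated network design problem asks for the cheapest choice of paths and modules.

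Let $G=(V,E)$ be a directed graph with $n$ nodes, $Q=\{1,\dots,k\}$ a set of commodities, and $T$ a set of facility types. Commodity $q$ sends a demand $a_q>0$ from $\zeta^q$ to $\eta^q$ and pays a routing cost $w^e_q\ge0$ for using arc $e$. A module of type $t$ has capacity $b_t>0$, and its price on arc $e$ is $p^e_t\ge0$. The existing capacity of arc $e$ is $c^e$. The problem is
\begin{align}
\min_{x,y}\ &\sum_{e\in E}\Big(\sum_{q\in Q}w^e_qx^e_q+\sum_{t\in T}p^e_ty^e_t\Big),\label{obj}\\
\text{s.t.}\ &\sum_{e\in\delta^+(v)}x^e_q-\sum_{e\in\delta^-(v)}x^e_q=\mathbf 1_{v=\zeta^q}-\mathbf 1_{v=\eta^q},&&\forall\,q\in Q,\ v\in V,\\
&\sum_{q\in Q}a_qx^e_q\le\sum_{t\in T}b_ty^e_t+c^e,&&\forall\,e\in E,\label{cap}\\
&x^e_q\in\{0,1\},\quad y^e_t\in\mathbb Z_+,&&\forall\,q\in Q,\ t\in T,\ e\in E.\label{dom}
\end{align}

Much of the work on this problem strengthens the capacity constraint \eqref{cap} of a single arc; see \cite{AR,BGW,GDE,HKLS} and the survey \cite{AG}. Chen, Chen, Yang, and Dai \cite{CCYD} gave an exact separation algorithm for the arc-set polyhedron with arbitrary facilities, and proposed extending it to larger parts of the network. They set aside theoretically efficient algorithms for \eqref{obj}--\eqref{dom}, citing the NP-hardness of the case of one commodity and one facility \cite{CGS}. That result concerns flows which may be split. With binary $x$, the same case is a shortest path problem. This raises the question of how many unsplittable commodities make the problem hard, and of whether exact separation over a whole network can be efficient when there are few of them.

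Several results are close to this question. Li, McCormick, and Simchi-Levi \cite{LMS} studied unit demands and one facility under the name \emph{point-to-point delivery problem}. They proved NP-hardness when $k$ is part of the input and solved some variants with fixed $k$. Feldman and Ruhl \cite{FR} solved the directed \emph{uncapacitated} problem, in which one module carries all commodities, in time $n^{O(k)}$. Feldmann and Marx \cite{FM} explained this by showing that minimal solutions have treewidth $O(k)$. Approximation algorithms for buy-at-bulk network design cover modular capacities, with ratios that grow with $k$ \cite{Ant,GH}. The directed disjoint shortest paths problem was recently solved for every fixed $k$ \cite{Ami,CQW,LRS}, and graphs covered by few quasi-shortest paths are known to have small treewidth \cite{CFH}.

These results do not settle the directed capacitated problem. Unlike in \cite{FR,FM}, a commodity cannot always use an arc that has already been paid for. Unlike in \cite{Ami,CQW,CFH,LRS}, optimal paths can be very far from shortest, since spare capacity is free. We are not aware of an earlier polynomial algorithm or hardness proof for any fixed $k\ge3$ with one facility, $w=0$, and $c=0$.

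Our first result shows that the problem is tractable when the commodities differ only in their terminals.

\begin{theorem}\label{thm:equal}
Suppose that $c=0$ and that $a_q$ and $w^e_q$ do not depend on $q$. Then problem \eqref{obj}--\eqref{dom} can be solved in time $(kn)^{O(k^2\log^2(2k))}$.
\end{theorem}

Here and below, $|T|$ is fixed and factors polynomial in the input length are omitted. In particular, the directed point-to-point delivery problem with prescribed destinations is polynomial for every fixed number of items. The assumption of equal demands cannot be dropped.

\begin{theorem}\label{thm:hard}
Consider instances with $c=0$, $w=0$, one facility of capacity $2$, and three commodities with demands $3,3,1$.
\begin{enumerate}
\item[\rm(i)] With prices written in binary, the problem is NP-hard.
\item[\rm(ii)] A 3-SAT formula with $N$ clauses can be transformed in time $2^{O(\sqrt{N\log N})}$ into such an instance with all prices equal to $1$, and a budget, so that the formula is satisfiable if and only if the budget can be met.
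\end{enumerate}
\end{theorem}

We also show that this hardness is limited. For $c=0$, the cost of carrying a set $S\subseteq Q$ on arc $e$ is
\begin{equation}\label{fe}
f_e(S)=\sum_{q\in S}w^e_q+\min\Big\{\sum_{t\in T}p^e_ty_t:\ \sum_{t\in T}b_ty_t\ge\sum_{q\in S}a_q,\ y\in\mathbb Z_+^{T}\Big\}.
\end{equation}
We say that the costs have \emph{distortion} at most $\lambda\ge1$ if there are lengths $\ell_e\ge0$ and weights $\phi_q>0$ with
\begin{equation}\label{dist}
\ell_e\phi_q\le f_e(\{q\})\le\lambda\,\ell_e\phi_q,\qquad\forall\,e\in E,\ q\in Q.
\end{equation}
The main case is that of \emph{proportional costs}, where $p^e_t=\ell_ep_t$ with $p_t>0$ and $w^e_q=\ell_ew_q$. Then $\lambda=1$ for all demands and capacities. Every instance with one facility and $w=0$ has proportional costs.

\begin{theorem}\label{thm:scheme}
Suppose that $c=0$ and that the costs have distortion at most a given $\lambda$. Let $\gamma=\lambda k^2\log(2\lambda k)$.
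\begin{enumerate}
\item[\rm(i)] For $0<\varepsilon\le1$, a solution of cost at most $1+\varepsilon$ times the optimum can be found in time $(kn)^{O(\gamma\log(2\lambda k/\varepsilon))}$.
\item[\rm(ii)] If the lengths in \eqref{dist} lie in a given interval $[1,\Delta]$, an optimal solution can be found in time $(kn)^{O(\gamma\log(n\Delta))}$.
\end{enumerate}
\end{theorem}

Thus the unit-price instances of Theorem \ref{thm:hard} can be solved in time $n^{O(\log n)}$. Corollary \ref{cor:tight} shows that an exponent $O((\log n)^{1-\delta})$, with $0<\delta<1$, would solve 3-SAT in time $2^{O(N^{1-\delta/3})}$. We also show that two commodities with $c=0$ and proportional costs can be handled in polynomial time, so that hardness starts at three.

The algorithms rest on two exchange arguments. The first bounds the length of the purchased network inside a set of small diameter. The second shows that, with equal demands, few long detours start and end in such a set: otherwise, other commodities could take over these detours and one of them could be largely closed. Together the two properties give small balanced cuts. The last step adapts region growing \cite{LR,Sey} and the idea that graphs of linear growth have small separators \cite{CDG}.

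The paper is organized as follows. Sect.~\ref{sec:structure} proves the structural properties, and Sect.~\ref{sec:dp} turns them into algorithms. Sect.~\ref{sec:hard} contains the hardness results. Sect.~\ref{sec:sep} treats the separation problem, and Sect.~\ref{sec:concl} lists open questions. Two complementary propositions are proved in the appendix.

Throughout, the data are rational, $\log$ is to base $2$, $G$ has no loops or parallel arcs, $\zeta^q\ne\eta^q$, and every commodity has a path. Unless stated otherwise, $c=0$. The functions \eqref{fe} are monotone and subadditive, with $f_e(\varnothing)=0$. Each value can be computed in polynomial time \cite{Len}; this is the only place where we use that $|T|$ is fixed. A \emph{routing} consists of a simple $\zeta^q$--$\eta^q$ path $P_q$ for each $q$. We write $S_e=\{q:e\in P_q\}$, and the cost of the routing is $\sum_ef_e(S_e)$. The optimal value $z^*$ of \eqref{obj}--\eqref{dom} is the least cost of a routing. By monotonicity, walks can always be reduced to paths at no extra cost.

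\section{Characteristics of optimal routings}\label{sec:structure}

In this section, we show that some optimal or nearly optimal routing can be taken apart along small cuts. We assume \eqref{dist}. Until Theorem \ref{thm:width}, we also assume that $\ell_e>0$ for all $e$.

Let $\Lambda=\sum_{e\in E}\ell_e$. Let $d(u,v)$ be the length of a shortest $u$--$v$ path in $G$, or $\Lambda$ if there is none. This function satisfies the triangle inequality but need not be symmetric. For nonempty $U\subseteq V$, let $\diam(U)=\max_{u,v\in U}d(u,v)$.

Given a routing, a \emph{step} is a pair $(q,e)$ with $e\in P_q$. It has the ends and the length of $e$. Let $\vol(U)$ be the total length of the steps with both ends in $U$, and let $\partial(U)$ be the number of steps with exactly one end in $U$.

\subsection{Volume}

\begin{lemma}\label{lem:vol}
Let $\Gamma=\lambda k^2$. Every optimal routing satisfies
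\begin{equation}\label{volume}
\vol(U)\le\Gamma\diam(U),\qquad\forall\ \varnothing\ne U\subseteq V.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\diam(U)$. If $r=\Lambda$, then $\vol(U)\le k\Lambda$ and we are done. Otherwise, any two nodes of $U$ are joined in each direction by a path of length at most $r$.

Number the commodities so that $\phi_1\ge\dots\ge\phi_k$. Let $L_i$ be the total length of the arcs $e$ with both ends in $U$, $S_e\ne\varnothing$, and $\min S_e=i$. Fix $j\in Q$. For each $q\ge j$ whose path meets $U$, remove the part of $P_q$ between its first and last nodes in $U$. This empties the arcs counted in $L_j,\dots,L_k$, and so saves at least $\sum_{i\ge j}\phi_iL_i$. Reconnect each of these commodities by a shortest path. By subadditivity and \eqref{dist}, this costs at most $\lambda r\sum_{i\ge j}\phi_i$. Optimality gives
\[
\sum_{i\ge j}\phi_i(L_i-\lambda r)\le0,\qquad j=1,\dots,k.
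\]
Multiply the first inequality by $1/\phi_1$ and the $j$-th, for $j\ge2$, by $1/\phi_j-1/\phi_{j-1}\ge0$. Their sum is $\sum_iL_i\le\lambda kr$. Since an arc carries at most $k$ steps, \eqref{volume} follows.
\end{proof}

\subsection{Excursions}

An \emph{excursion} from $U$ is a subpath of some $P_q$ that has both ends in $U$, at least one inner node, and no inner node in $U$. Excursions of different commodities are counted separately, so two excursions from $U$ never share a step. We call a routing \emph{$(K,\nu)$-straight} if, for every nonempty $U$, at most $\nu$ excursions from $U$ are longer than $K\diam(U)$.

\begin{example}
Take arcs $(u,v')$ and $(v',v)$ of price $L$, and arcs $(u,v)$ and $(v,u)$ of price $1$. Let $w=0$, let modules have capacity $2$, and let unit demands go from $u$ to $v'$, from $v'$ to $v$, and from $u$ to $v$. In the unique optimal routing, the third commodity travels through $v'$. It makes an excursion of length $2L$ from the set $\{u,v\}$, which has diameter $1$.
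\end{example}

So long excursions do occur. With equal demands, however, there are few of them.

\begin{lemma}\label{lem:equal}
Suppose that $a_q$ and $w^e_q$ do not depend on $q$, and take $\ell_e=f_e(\{1\})$, $\phi_q=1$, and $\lambda=1$. Then every optimal routing is $(2k,16k^2)$-straight.
\end{lemma}

\begin{proof}
In this case $f_e(S)$ depends only on $e$ and $|S|$. Let $r=\diam(U)$, and suppose that more than $16k^2$ excursions from $U$ are longer than $2kr$. Then $r<\Lambda$.

We first select long excursions that overlap little. Sample each long excursion independently with probability $1/(4k)$, and condition on a given excursion $X$ being sampled. An arc of $X$ lies on at most $k-1$ other excursions, so it lies on another sampled one with probability less than $1/4$. By Markov's inequality, such arcs make up at most half of the length of $X$ with probability at least $1/2$. The expected number of sampled excursions with this property exceeds $16k^2/(8k)=2k$. Hence there is a family $\mathcal X$ of $2k+1$ excursions from $U$ such that the \emph{private} arcs of each member, meaning those on no other member, have total length more than $kr$.

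We now build a cheaper routing. Initially all members of $\mathcal X$ are unmarked. For $q=1,\dots,k$ in turn, do the following.
\begin{enumerate}
\item[1)] Let $u$ be the first node of $P_q$ that lies in $U$ or on an unmarked member. If $u\notin U$, mark one unmarked member $X$ through $u$.
\item[2)] Let $v$ be the last node of $P_q$ that lies in $U$ or on a member that is still unmarked. If $v\notin U$, mark one such member $X'$ through $v$.
\item[3)] If $u$ or $v$ does not exist, keep $P_q$. Otherwise $v$ does not come before $u$, and we give $q$ a new walk. It follows $P_q$ to $u$ and, if $u\notin U$, follows $X$ from $u$ to its end in $U$. It then takes a shortest path to $v$ if $v\in U$, and to the start of $X'$ if $v\notin U$. In the latter case it follows $X'$ to $v$. Finally it follows $P_q$ from $v$ to $\eta^q$.
\end{enumerate}
Let $S'_e$ be the set of commodities that now use $e$ outside the inserted shortest paths. The retained parts of $P_q$ lie before its first node in $U$ and after its last one, or else $P_q$ avoids $U$. They therefore contain no step of an excursion from $U$. Each marked member is used at most once. Thus every old step is reused at most once, and $|S'_e|\le|S_e|$ for all $e$.

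At most $2k$ members are marked, so some member $X^*$ stays unmarked throughout. By the choice of $u$ and $v$, no retained part of a path contains an arc of $X^*$. Hence $S'_e=\varnothing$ on the private arcs of $X^*$, and
\[
\sum_{e\in E}f_e(S'_e)<\sum_{e\in E}f_e(S_e)-kr.
\]
Each inserted shortest path joins two nodes of $U$. By subadditivity, these paths add at most $kr$ to the cost. This contradicts optimality.
\end{proof}

The argument fails for unequal demands, because a large commodity cannot take the place of a small one. In that case we remove all long excursions at a small cost.

\begin{lemma}\label{lem:penalty}
For $0<\varepsilon\le1$, there is a routing of cost at most $(1+\varepsilon)z^*$ that satisfies \eqref{volume} and is $(1+\lambda k/\varepsilon,0)$-straight.
\end{lemma}

\begin{proof}
Increase each routing cost $w^e_q$ by $(\varepsilon/k)\ell_e\phi_q$, and let $f'_e$ be the new cost functions. Since $\ell_e\phi_q\le f_e(S)$ for $q\in S$, we have $f_e\le f'_e\le(1+\varepsilon)f_e$. The new costs satisfy \eqref{dist} with the same $\ell$ and $\lambda$ and with weights $(1+\varepsilon/k)\phi_q$. Take an optimal routing for them. Its original cost is at most $(1+\varepsilon)z^*$, and it satisfies \eqref{volume} by Lemma \ref{lem:vol}.

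Consider a subpath of $P_q$ from $u$ to $v$ of length $L$. Removing $q$ from it saves at least $(\varepsilon/k)\phi_qL$. Adding $q$ to a shortest $u$--$v$ path costs at most $(\lambda+\varepsilon/k)\phi_qd(u,v)$. By optimality, $L\le(1+\lambda k/\varepsilon)d(u,v)$.
\end{proof}

\subsection{Balanced cuts}

In this subsection, we fix a $(K,\nu)$-straight routing that satisfies \eqref{volume}, where $K\ge1$. We look for cuts whose size grows only with $\log K$.

Let $U$ have diameter $D>0$, and choose $u\in U$ with $\max_{v\in U}d(u,v)=D$. For $0<\theta<D$, the sets
\[
U^-_\theta=\{v\in U:d(u,v)\le\theta\}\qquad\text{and}\qquad U^+_\theta=U\setminus U^-_\theta
\]
are nonempty. Let $g(\theta)$ be the number of steps from $U^-_\theta$ to $U^+_\theta$. Steps in the opposite direction are not counted. The next lemma is a form of region growing \cite{LR,Sey}.

\begin{lemma}\label{lem:onecut}
Every open interval $J\subseteq(0,D)$ of length $D/4$ contains a $\theta$ such that, for both $U'=U^-_\theta$ and $U'=U^+_\theta$,
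\[
g(\theta)\le\frac{16\ln(16\Gamma)}{D}\big(\vol(U)-\vol(U')\big).
\]
\end{lemma}

\begin{proof}
If $g$ vanishes somewhere on $J$, take that point. So assume $g\ge1$ on $J$. Let $F(\theta)=\int_0^\theta g$ and $\bar F(\theta)=\int_\theta^Dg$. A step from $v$ to $v'$ inside $U$ is counted by $g$ on $[d(u,v),d(u,v'))$, an interval no longer than the step. If it contributes to $F(\theta)$, then $v\in U^-_\theta$. If it contributes to $\bar F(\theta)$, then $v'\in U^+_\theta$. Therefore
\[
F(\theta)\le\vol(U)-\vol(U^+_\theta)\qquad\text{and}\qquad\bar F(\theta)\le\vol(U)-\vol(U^-_\theta).
\]
Let $J'$ be the middle half of $J$. On $J'$, both $F$ and $\bar F$ lie in $[D/16,\Gamma D]$, so
\[
\int_{J'}\frac{g}{\min\{F,\bar F\}}\le\int_{J'}\Big(\frac gF+\frac g{\bar F}\Big)\le2\ln(16\Gamma).
\]
As $J'$ has length $D/8$, the left integrand is at most $16\ln(16\Gamma)/D$ at some point.
\end{proof}

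Define
\begin{equation}\label{beta}
\beta=2k+2\nu+\big\lceil64\,\Gamma\ln(16\Gamma)\log(8K+8)\big\rceil.
\end{equation}

\begin{lemma}\label{lem:balanced}
Let $\mu$ be nonnegative node weights with total $M>0$ and $\mu(v)\le M/2$ for all $v$. Then there is $C\subseteq V$ with $M/4<\mu(C)\le M/2$ and $\partial(C)\le\beta$.
\end{lemma}

\begin{proof}
Among the sets of weight more than $M/2$, let $Z$ have the least diameter $r$. It has at least two nodes, so $r>0$. Fix $v_0\in Z$, and let
\[
U_0=\{v\in V:\ \max\{d(v_0,v),d(v,v_0)\}\le2(K+1)r\}\supseteq Z.
\]
We construct sets $U_0\supset U_1\supset\dots\supset U_s=C$. While $\mu(U_i)>M/2$, cut $U_i$ by Lemma \ref{lem:onecut}, let $g_i$ be the value of $g$ for this cut, and let $U_{i+1}$ be a side of largest weight. Then $M/4<\mu(C)\le M/2$.

The interval $J$ is chosen as follows. Let $D_i=\diam(U_i)$, and suppose that $D_i>2r$ and $Z\subseteq U_i$. The values of $d(u,\cdot)$ on $Z$ lie in an interval of length at most $r<D_i/2$. We choose $J$ disjoint from that interval. Then $Z$ lies on one side of the cut, which is the heavier side, so $Z\subseteq U_{i+1}$. Once $D_i\le2r$, we choose $J$ arbitrarily. Since $Z\not\subseteq C$, this second stage is reached, and its first set contains both $Z$ and $C$. Hence
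\begin{equation}\label{core}
\diam(C\cup\{v_0\})\le2r.
\end{equation}

For $i<s$, the choice of $r$ gives $r\le D_i\le4(K+1)r$. The indices $i<s$ with $2^jr\le D_i<2^{j+1}r$ are consecutive, and the first of these sets has volume at most $2^{j+1}\Gamma r$. The bounds of Lemma \ref{lem:onecut} telescope over these indices to at most $32\Gamma\ln(16\Gamma)$. At most $\log(8K+8)$ values of $j$ occur, so
\begin{equation}\label{sumg}
\sum_{i<s}g_i\le32\,\Gamma\ln(16\Gamma)\log(8K+8).
\end{equation}

By \eqref{core}, all but $\nu$ of the excursions from $C$ have length at most $2Kr$, and every such excursion lies inside $U_0$. Take one of them, and let $i$ be the largest index for which it lies inside $U_i$. Then $i<s$. Its ends lie in $U_{i+1}$ and some inner node does not, so it crosses the $i$-th cut in both directions. In particular, it contains a step counted in $g_i$. Since excursions share no steps, there are at most $\nu+\sum_{i<s}g_i$ excursions from $C$.

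A step counted in $\partial(C)$ is the first entry of a path into $C$, the last exit of a path from $C$, or one of the two end steps of an excursion. Together with \eqref{sumg}, this gives $\partial(C)\le\beta$.
\end{proof}

\subsection{Width}

A routing has \emph{width} at most $W$ if $V$ can be split recursively into two nonempty parts, down to single nodes, so that every set $U$ that appears has $\partial(U)\le W$. This is the carving width \cite{ST} of the multigraph of steps. The passage from balanced cuts to width is standard.

\begin{lemma}\label{lem:width}
For $K\ge1$, a $(K,\nu)$-straight routing that satisfies \eqref{volume} has width at most $5\beta$.
\end{lemma}

\begin{proof}
Since $\partial(V)=0$, it suffices to split any $U$ with $|U|\ge2$ and $\partial(U)\le5\beta$ into two parts that obey the same bound. Each node meets at most $2k\le\beta$ steps. If $\partial(U)\le4\beta$, split off any single node.

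Otherwise let $M=\partial(U)>4\beta$. For $v\in U$, let $\mu(v)$ count the steps between $v$ and $V\setminus U$, and let $\mu=0$ outside $U$. Take $C$ from Lemma \ref{lem:balanced}. The sets $U\cap C$ and $U\setminus C$ have positive weight at most $3M/4$, and at most $\beta$ steps run between them. Thus each has $\partial\le3M/4+\beta\le M$.
\end{proof}

\begin{theorem}\label{thm:width}
Zero lengths are now allowed.
\begin{enumerate}
\item[\rm(a)] Under the assumptions of Theorem \ref{thm:equal}, some optimal routing has width $O(k^2\log^2(2k))$.
\item[\rm(b)] Under the assumptions of Theorem \ref{thm:scheme}{\rm(i)}, some routing of cost at most $(1+\varepsilon)z^*$ has width $O(\gamma\log(2\lambda k/\varepsilon))$.
\item[\rm(c)] Under the assumptions of Theorem \ref{thm:scheme}{\rm(ii)}, every optimal routing has width $O(\gamma\log(n\Delta))$.
\end{enumerate}
In each case the bound is $5\beta$, computed from \eqref{beta}.
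\end{theorem}

\begin{proof}
Suppose first that all lengths are positive. Part (a) follows from Lemmas \ref{lem:vol}, \ref{lem:equal}, and \ref{lem:width}, and part (b) from Lemmas \ref{lem:penalty} and \ref{lem:width}. In (c), every path has length at most $n\Delta$ and every set with two or more nodes has diameter at least $1$. So every routing is $(n\Delta,0)$-straight, and Lemmas \ref{lem:vol} and \ref{lem:width} apply.

If some lengths are zero in (a) or (b), add $\delta\phi_q$ to each $w^e_q$ and $\delta$ to each $\ell_e$, where $\delta>0$ and where $\phi_q=1$ in (a). The assumptions still hold, and the width bound does not depend on $\delta$. There are finitely many routings, so one of them serves for a sequence of values $\delta\to0$. Taking the limit gives the cost bound.
\end{proof}

\section{A dynamic programming algorithm}\label{sec:dp}

In this section, we show how to match the cost of any routing of small width. The algorithm does not keep partial solutions disjoint. By subadditivity, overlaps can only lower the cost.

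\subsection{States and rules}

Fix an integer $W\ge1$. A \emph{request} is a triple $(q,u,v)\in Q\times V\times V$, and a \emph{state} is a multiset of at most $3W+2k$ requests. States are derived by the following rules, which apply whenever the result is again a state.
\begin{enumerate}
\item[(R1)] For an arc $e=(u,v)$ and $S\subseteq Q$, derive $\{(q,u,v):q\in S\}$ at cost $f_e(S)$.
\item[(R2)] Derive $\{(q,v,v)\}$ at cost $0$.
\item[(R3)] From two states, derive their multiset sum at the sum of their costs.
\item[(R4)] In a state, replace two requests $(q,u,v)$ and $(q,v,v')$ by $(q,u,v')$ at no extra cost.
\end{enumerate}
Let $\sigma^*=\{(q,\zeta^q,\eta^q):q\in Q\}$, and let $z_W$ be the least cost of a derivation of $\sigma^*$. It is finite, since the commodities can be routed one after another. Algorithm \ref{alg} computes $z_W$ by Knuth's generalization of Dijkstra's algorithm \cite{Knu}.

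\begin{algorithm}[ht]
\caption{Matching all routings of width at most $W$}\label{alg}
\begin{algorithmic}[1]
\STATE Label each state with its least cost under (R1) and (R2), or with $\infty$ if neither applies;
\WHILE{$\sigma^*$ is not final}
\STATE Make a non-final state with the least label final;
\STATE Apply (R3) and (R4) to the final states, and lower labels where possible;
\ENDWHILE
\STATE Return a routing read from the derivation of $\sigma^*$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
Algorithm \ref{alg} returns a routing of cost at most $z_W$ in time $(kn)^{O(W+k)}$. Moreover, $z_W$ is at most the cost of any routing of width at most $W$.
\end{lemma}

\begin{proof}
There are at most $(kn^2+1)^{3W+2k}$ states, and the number of rule applications is polynomial in this bound. The cost produced by (R3) or (R4) is nondecreasing in the input costs and no smaller than any of them. Hence the final labels are the least costs of derivations \cite{Knu}.

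With each finite label we store arc sets $(E_q)_{q\in Q}$. For (R1), let $E_q=\{e\}$ if $q\in S$ and $E_q=\varnothing$ otherwise. For (R2), all sets are empty. For (R3), take unions, and for (R4), keep the sets. By induction, $E_q$ contains a $u$--$v$ walk for each request $(q,u,v)$ of the state. By subadditivity, $\sum_ef_e(\{q:e\in E_q\})$ is at most the label. The sets stored for $\sigma^*$ therefore contain the required routing.

Now fix a routing of width at most $W$ and its recursive splitting. For a set $U$ of the splitting, let $\sigma(U)$ contain a request $(q,u,v)$ for each maximal subpath of $P_q$ inside $U$, where $u$ and $v$ are its ends and may coincide. Each such subpath starts at a source or just after a step into $U$, so $|\sigma(U)|\le W+k$. We claim that $\sigma(U)$ can be derived at cost $\sum f_e(S_e)$, summed over the arcs with both ends in $U$.

For a single node, use (R2) and (R3); the empty state is given by (R1) with $S=\varnothing$. If $U$ is split into $U'$ and $U''$, use (R3) to combine $\sigma(U')$, $\sigma(U'')$, and the states given by (R1) with $S=S_e$ for the arcs $e$ between $U'$ and $U''$. The result has at most $2(W+k)+W$ requests. Repeated use of (R4) turns it into $\sigma(U)$. This proves the claim, and $\sigma(V)=\sigma^*$.
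\end{proof}

\subsection{Exact and approximate solutions}

\begin{proof}[Proof of Theorems \ref{thm:equal} and \ref{thm:scheme}]
Run Algorithm \ref{alg} with $W$ equal to the bound in the corresponding part of Theorem \ref{thm:width}, and apply Lemma \ref{lem:dp}.
\end{proof}

For two commodities with proportional costs, the demands need not be equal. As in the uncapacitated case \cite{FR,LMS}, the two paths can be chosen to visit their common parts in opposite orders. The proof is in the appendix.

\begin{proposition}\label{prop:two}
If $k=2$, $c=0$, and the costs are proportional, some optimal routing has width at most $4$. Hence the problem can be solved in polynomial time.
\end{proposition}

\section{Hardness for three commodities}\label{sec:hard}

In this section, we prove Theorem \ref{thm:hard}. The demands are $a_1=a_2=3$ and $a_3=1$, and a module has capacity $2$. Commodity 3 rides for free with commodity 1 or with commodity 2, but not with both together. We send commodities 1 and 2 in opposite directions through a chain of gadgets, an arrangement that goes back to Fortune, Hopcroft, and Wyllie \cite{FHW}. Here geometrically growing prices take the place of their disjointness constraints.

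\subsection{The construction}

We start from a binary constraint satisfaction problem (CSP) with domain $\Sigma$ and $m/2\ge1$ constraints. Each constraint is a relation on two variables, so there are $m$ occurrences of variables. Number the occurrences $1,\dots,m$ so that those of each variable are consecutive. For $2\le i\le m$, let $R_i$ be the equality relation if $i$ and $i-1$ belong to the same variable, and $\Sigma^2$ otherwise.

Let $\pi(1),\dots,\pi(m)$ list the occurrences constraint by constraint. For odd $j$, let $R'_j$ be the relation of the constraint on $\pi(j)$ and $\pi(j+1)$. For even $j<m$, let $R'_j=\Sigma^2$. The solutions of the CSP correspond to the vectors $(s_1,\dots,s_m)\in\Sigma^m$ with
\begin{equation}\label{csp}
(s_i,s_{i-1})\in R_i\quad(2\le i\le m),\qquad(s_{\pi(j)},s_{\pi(j+1)})\in R'_j\quad(1\le j<m).
\end{equation}

For $1\le i\le m$ and $s\in\Sigma$, create three \emph{priced} arcs, each with two new end nodes. Arcs $A_i^s$ and $B_i^s$ have price $5^{2i}$, and arc $C_i^s$ has price $5^{2i-1}$. Add the six terminals. All other arcs are \emph{connectors} of price $0$. We write $X\to X'$ for a connector from the head of $X$ to the tail of $X'$, and use the same notation for terminals. For all $s,s'\in\Sigma$, the connectors are
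\begin{align*}
&A_i^s\to C_i^s,\quad C_i^s\to B_i^s,\quad A_i^s\to B_i^s&&(1\le i\le m),\\
&C_i^s\to A_{i-1}^{s'}\ \text{ if }(s,s')\in R_i,\qquad B_{i-1}^{s'}\to C_i^s&&(2\le i\le m),\\
&B_{\pi(j)}^s\to A_{\pi(j+1)}^{s'}\ \text{ if }(s,s')\in R'_j&&(1\le j<m),
\end{align*}
together with
\[
\zeta^1\to A_m^s,\quad C_1^s\to\eta^1,\qquad\zeta^2\to C_1^s,\quad B_m^s\to\eta^2,\qquad\zeta^3\to A_{\pi(1)}^s,\quad B_{\pi(m)}^s\to\eta^3.
\]
The network has $6m|\Sigma|+6$ nodes. The budget is
\[
\bar z=\sum_{i=1}^m\big(4\cdot5^{2i}+3\cdot5^{2i-1}\big).
\]

\begin{lemma}\label{lem:red}
Every solution of \eqref{csp} gives a solution of the design problem of cost $\bar z$. Conversely, every solution of the design problem of cost at most $\bar z$ has cost $\bar z$ and gives a solution of \eqref{csp}. In both directions, the modules on priced arcs are exactly two on $A_i^{s_i}$, two on $B_i^{s_i}$, and three on $C_i^{s_i}$, for each $i$.
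\end{lemma}

\begin{proof}
Let $(s_i)$ satisfy \eqref{csp}. Omitting the superscripts $s_i$, take the paths with priced arcs
\begin{align*}
P_1&:\ A_m,C_m,A_{m-1},C_{m-1},\dots,A_1,C_1,\\
P_2&:\ C_1,B_1,C_2,B_2,\dots,C_m,B_m,\\
P_3&:\ A_{\pi(1)},B_{\pi(1)},\dots,A_{\pi(m)},B_{\pi(m)}.
\end{align*}
The loads on $A_i$, $B_i$, and $C_i$ are $4$, $4$, and $6$, so the cost is $\bar z$.

Conversely, take a solution of cost at most $\bar z$, with paths $P_1,P_2,P_3$. Call the arcs of price $5^j$ \emph{stage} $j$. Give the stage a quota of four modules if $j$ is even and three if $j$ is odd. Since $\sum_{1\le j'<j}4\cdot5^{j'}<5^j$, we have:
\begin{quote}
$(*)$ If every stage above $j$ holds exactly its quota, then stage $j$ holds at most its quota.
\end{quote}
We proceed for $i=m,\dots,1$. Assume that the stages above $2i$ hold exactly their quotas, that $P_1$ contains an arc $A_i^s$, and that $P_2$ contains an arc $B_i^{s'}$. This is true for $i=m$.

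Each of these two arcs needs two modules. By $(*)$, stage $2i$ has no other module. So $P_1$ uses no $B$-arc of this stage and $P_2$ uses no $A$-arc of it. Therefore $P_1$ continues from $A_i^s$ to $C_i^s$, and $P_2$ reaches $B_i^{s'}$ from $C_i^{s'}$. By $(*)$, stage $2i-1$ holds at most three modules. This forces $s=s'$, and we call this value $s_i$. The three modules are on $C_i^{s_i}$, and commodities 1 and 2 fill them.

Let $i>1$. Since $P_1$ avoids $B_i^{s_i}$, it continues from $C_i^{s_i}$ to an arc $A_{i-1}^{s''}$ with $(s_i,s'')\in R_i$. Since $P_2$ avoids $A_i^{s_i}$, it reaches $C_i^{s_i}$ from a $B$-arc of stage $2i-2$. So the assumption holds for $i-1$, and $s_{i-1}=s''$.

This proves the claim on the modules and the first half of \eqref{csp}. The only priced arcs with room for commodity 3 are the $A_i^{s_i}$ and $B_i^{s_i}$. Without a $C$-arc, $P_3$ must visit them in the order $A_{\pi(1)},B_{\pi(1)},\dots,A_{\pi(m)},B_{\pi(m)}$. Its connectors give the second half of \eqref{csp}.
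\end{proof}

\subsection{Lower bounds}

We use the following consequence of Theorems 3.1 and 4.1 of \cite{KMPS}, which build on work of Marx \cite{Marx}.

\begin{lemma}[\cite{KMPS}]\label{lem:embed}
Given a graph with $N$ nodes and edges in total, and an even integer $\kappa$ with $6\le\kappa\le N$, one can construct a binary CSP that is satisfiable if and only if the graph is 3-colorable. It has at most $3\kappa/2$ constraints and a domain of size $2^{O((N/\kappa)\log\kappa)}$, and the construction takes time $N^{O(1)}2^{O((N/\kappa)\log\kappa)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
(i) Graph 3-coloring is a binary CSP with $|\Sigma|=3$, and our prices have $O(m)$ bits. So Lemma \ref{lem:red} gives a polynomial reduction.

(ii) A formula with $N$ clauses reduces to 3-coloring a graph with $O(N)$ nodes and edges \cite{GJS}. Apply Lemma \ref{lem:embed} with $\kappa=\Theta(\sqrt{N\log N})$. In the resulting CSP, both $m$ and $\log|\Sigma|$ are $O(\sqrt{N\log N})$.

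Build the network for this CSP. Multiply all prices by $L=10m+6$, and then give each connector the price $1$. Each of the three paths displayed in Lemma \ref{lem:red} uses $2m+1$ connectors, so they need at most $5(2m+1)=L-1$ modules on connectors. If the CSP is satisfiable, the optimum is therefore at most $L\bar z+L-1$. Otherwise it is at least $L(\bar z+1)$. Finally, replace each arc of price $p$ by a path of $p$ arcs of price $1$. This leaves the optimum unchanged and gives $|\Sigma|\,2^{O(m)}=2^{O(\sqrt{N\log N})}$ nodes.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $0<\delta<1$. Suppose that the unit-price instances of Theorem \ref{thm:hard} can be solved exactly in time $n^{O((\log n)^{1-\delta})}$, or within a factor $1+\varepsilon$ in time $(n/\varepsilon)^{O((\log(1/\varepsilon))^{1-\delta})}$ for all $0<\varepsilon\le1/2$. Then 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta/3})}$.
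\end{corollary}

\begin{proof}
With unit prices, all costs are integers and $z^*<5n$. Taking $\varepsilon=1/(5n)$ therefore turns the second algorithm into the first. By Theorem \ref{thm:hard}(ii), the first decides a formula in time $2^{O((N\log N)^{1-\delta/2})}\le2^{O(N^{1-\delta/3})}$.
\end{proof}

In particular, a fully polynomial approximation scheme would have this consequence.

\begin{remark}
The hardness comes from unsplittability. If the demands $3,3,1$ may be split into integer parts, we have seven unit commodities, and Theorem \ref{thm:equal} gives a polynomial algorithm.
\end{remark}

The next proposition, proved in the appendix, shows that neither of the two standing assumptions of Theorem \ref{thm:scheme} can be removed.

\begin{proposition}\label{prop:need}
Unless $\mathrm P=\mathrm{NP}$, the problem with two unit commodities and one facility has no polynomial-time approximation scheme in either of the following cases:
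\begin{enumerate}
\item[\rm(a)] $w=0$ and all prices are $1$, but existing capacities are allowed;
\item[\rm(b)] $c=0$, but the prices and routing costs are arbitrary nonnegative numbers.
\end{enumerate}
\end{proposition}

\section{Separation problem for the network polyhedron}\label{sec:sep}

In this section, we return to the separation problem. Let $c=0$, and let there be one facility, of capacity $b$. In place of the polyhedron of a single arc, consider
\[
Y=\conv\Big\{y\in\mathbb Z_+^E:\ \text{some routing has }\sum_{q\in S_e}a_q\le b\,y^e\text{ for all }e\in E\Big\}.
\]

\begin{theorem}\label{thm:sep}
Let $c=0$ and $|T|=1$, let $k$ be fixed, and let $\bar y\ge0$ be a rational point.
\begin{enumerate}
\item[\rm(i)] For equal demands, one can in polynomial time either find a facet-defining inequality of $Y$ violated by $\bar y$, or conclude that $\bar y\in Y$.
\item[\rm(ii)] For arbitrary demands and rational $0<\varepsilon\le1/2$, one linear program with $n^{O(\log(1/\varepsilon))}$ variables and constraints either gives a valid inequality of $Y$ violated by $\bar y$, or shows that $(1+\varepsilon)\bar y\in Y$.
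\item[\rm(iii)] For demands $3,3,1$ and $b=2$, exact separation over $Y$ is NP-hard. Moreover, there are networks for which every linear extended formulation of $Y$ has $2^{n^{\Omega(1)}}$ inequalities.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat (i) and (ii) together, with $\varepsilon=0$ in (i). For $p\in\mathbb R_+^E$, let $z(p)=\min_{y\in Y}p^\top y$. This is the design problem with $f_e(S)=p^e\lceil\sum_{q\in S}a_q/b\rceil$, which has distortion $1$. Let $W$ be the bound of Theorem \ref{thm:width}(a) or (b), respectively. It does not depend on $p$, and Lemma \ref{lem:dp} gives
\begin{equation}\label{sandwich}
z(p)\le z_W(p)\le(1+\varepsilon)z(p),\qquad\forall\,p\ge0.
\end{equation}

We write the dynamic program as a linear system, in the manner of \cite{MRC}. Introduce a variable $\psi_\sigma\ge0$ for each state $\sigma$. For each rule application that produces $\sigma$, impose
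\begin{equation}\label{rules}
\psi_\sigma\le p^e\Big\lceil\sum_{q\in S}a_q/b\Big\rceil,\qquad\psi_\sigma\le0,\qquad\psi_\sigma\le\psi_{\sigma'}+\psi_{\sigma''},\qquad\text{or}\qquad\psi_\sigma\le\psi_{\sigma'}
\end{equation}
for (R1)--(R4), respectively, where $\sigma'$ and $\sigma''$ are the input states. By induction on derivations, \eqref{rules} implies $\psi_{\sigma^*}\le z_W(p)$. Equality is attained by letting $\psi_\sigma$ be the smaller of $z_W(p)$ and the least cost of deriving $\sigma$. Hence the linear program
\begin{equation}\label{seplp}
\min_{p,\psi\ge0}\big\{\bar y^\top p:\ \eqref{rules},\ \psi_{\sigma^*}\ge1+\varepsilon\big\}
\end{equation}
minimizes $\bar y^\top p$ over $\{p\ge0:z_W(p)\ge1+\varepsilon\}$. It is feasible and bounded.

If its value is below $1$, an optimal $p$ has $z(p)\ge1$ by \eqref{sandwich}. Then $p^\top y\ge1$ is valid for $Y$ and violated by $\bar y$. Otherwise, take any $p\ge0$ with $z(p)>0$. The vector $(1+\varepsilon)p/z(p)$ is feasible, so $(1+\varepsilon)\bar y^\top p\ge z(p)$. This also holds if $z(p)=0$. Since $Y$ is a polyhedron with recession cone $\mathbb R_+^E$, we obtain $(1+\varepsilon)\bar y\in Y$.

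In (i), the feasible vectors $p$ form the blocker $\{p\ge0:z(p)\ge1\}$ of $Y$. The lexicographically smallest optimal $p$ is a vertex of the blocker and is found by $|E|$ further linear programs. By blocking duality \cite{Ful}, $p^\top y\ge1$ then defines a facet of $Y$.

(iii) NP-hardness follows from Theorem \ref{thm:hard}(i) and the polynomial equivalence of separation and optimization \cite{GLS}. For the second claim, take a graph $H$ on $h$ nodes. Form the CSP over $\Sigma=\{0,1\}$ with one constraint for each pair of nodes, which forbids $(1,1)$ if the pair is an edge and is trivial otherwise. Our network for it has $O(h^2)$ nodes. By Lemma \ref{lem:red}, the points of $Y$ of cost $\bar z$ form a face. For each node of $H$, choose one occurrence $i$ and take half of the coordinate of $A_i^1$. This linear map sends the face onto the stable set polytope of $H$. For suitable $H$, every extended formulation of that polytope has $2^{\Omega(\sqrt h)}$ inequalities \cite{FMPTW}, and so does every extended formulation of $Y$.
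\end{proof}

\section{Conclusion and future work}\label{sec:concl}

We have studied directed unsplittable network design without existing capacity and with a fixed number of commodities and facility types. With equal demands and equal routing costs, the problem is polynomial. With unequal demands and proportional costs, it is polynomial for two commodities and NP-hard for three. In the latter setting it has an approximation scheme whose exponent is logarithmic in $1/\varepsilon$. This dependence is close to the best possible unless 3-SAT has much faster algorithms.

The exponents are too large for direct computation, and we report no numerical results. Three questions remain. First, we do not know whether the factor $k^2$ in the exponents can be lowered to about $k$, as in the uncapacitated case. Second, it would be interesting to determine exactly which fixed demand vectors give a polynomial problem. Third, one could test whether the linear program \eqref{seplp}, on small subnetworks and with a sharper width bound, gives useful cuts beyond those of the arc-set polyhedra.

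\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:two}}

Write $f_e=\ell_ef$. Number the arcs, and give the $i$-th arc $e$ the vector length $(\ell_e,2^i)$. We compare vector lengths lexicographically, so different paths have different vector lengths. Among the optimal routings, take one for which the sum of the vector lengths of $P_1$ and $P_2$ is least.

Suppose that $u$ comes before $v$ on both paths and that the two $u$--$v$ subpaths $P'_1$ and $P'_2$ differ. By symmetry, let $P'_2$ have the smaller vector length. Replace $P'_1$ by $P'_2$ in $P_1$, and put $\alpha=f(\{1,2\})-f(\{2\})$. Then $0\le\alpha\le f(\{1\})$. Each arc $e$ of $P'_1\setminus P'_2$ becomes cheaper by at least $\alpha\ell_e$. Each arc $e$ of $P'_2\setminus P'_1$ already carries commodity 2 and becomes dearer by at most $\alpha\ell_e$. So the cost does not rise. After cycles are removed, the total vector length is smaller, a contradiction.

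Let $Z_1,\dots,Z_s$ be the maximal common subpaths of $P_1$ and $P_2$, including single nodes, in their order along $P_1$. By the preceding paragraph, $P_2$ visits them in the reverse order. Build up $V$ as follows. For $i=1,\dots,s$, add the missing nodes of $P_1$ before $Z_i$ one at a time in forward order. Then add the missing nodes of $P_2$ after $Z_i$ one at a time in backward order. Then add $Z_i$ as a block, which is itself built one node at a time along the subpath. At the end, add the rest of $P_1$ in forward order, the rest of $P_2$ in backward order, and the unused nodes.

Read in reverse, this is a recursive splitting of $V$. Every set in it meets each path in at most one subpath, and so has $\partial\le4$. The algorithmic claim follows from Lemma \ref{lem:dp}.\qed

\subsection*{Proof of Proposition \ref{prop:need}}

(a) Let the module capacity and all $c^e$ be $1$. The optimum is $0$ if and only if the two commodities have arc-disjoint paths. Deciding this is NP-complete \cite{FHW}.

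(b) We reduce from the maximum cut problem, which has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ \cite{Has}. Let $H$ have $h$ edges and maximum cut size $h^*\ge h/2$. Let modules have capacity $2$. For each of the $2h$ node--edge incidences of $H$, create two disjoint arcs of price $1$ and routing cost $0$, labeled $0$ and $1$.

Each commodity has its own connectors, which lead it from its source through one arc of every incidence to its destination. Commodity 1 visits the incidences node by node, and its connectors force equal labels on the incidences of a node. Commodity 2 visits them edge by edge, and its connectors force different labels on the two incidences of an edge. All other choices of labels are allowed. Each connector is a path of two arcs, so no parallel arcs arise. These arcs have price $0$, routing cost $0$ for their own commodity, and routing cost $4h$ for the other.

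In a solution of cost below $4h$, each commodity uses only its own connectors, so commodity 1 defines a cut of $H$. Commodity 1 needs $2h$ modules of price $1$. The best path for commodity 2 then needs exactly one more for each uncut edge. Thus $z^*=3h-h^*$. For $\varepsilon<1/3$, a solution of cost at most $(1+\varepsilon)z^*$ gives a cut of size at least $h^*-3\varepsilon h\ge(1-6\varepsilon)h^*$.\qed

\end{document}
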